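\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cn}{\mathcal{C}_n}

\title{Venn Calibration for Stationary Data:\\ Exact Validity and Near-Optimal Width for General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venn calibration returns a set that contains a perfectly calibrated prediction at every sample size. Van der Laan and Alaa (2025) proved this for general losses and exchangeable data. We show that stationarity is enough, with no mixing or ergodicity assumption and no error term. The construction has to change: for squared loss, imputing only the test outcome gives a trivial set, so we also impute the future of the series. For outcomes in $[0,1]$, we design a calibrator for which the resulting set lies in an explicit interval. Uniformly over all stationary laws, its expected width is $O(n^{-1/2})$ for quantile loss and $O(n^{-1/2}\log^{3/2}n)$ for squared, Huber and expectile losses. The interval surrounds a point forecast whose excess risk over the original model is $O(n^{-1/2})$, or $O(1/n)$ for strongly convex losses. For quantile loss the width is optimal up to a constant, even among methods valid only for i.i.d.\ data. For squared loss it is optimal up to the logarithm among methods that are valid under stationarity and have excess risk $o(n^{-1/2})$.
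\end{abstract}

\section{Introduction}

A calibrated prediction can be taken at face value: given the prediction, no other value has smaller expected loss. Point predictors fitted to a finite sample generally have this property only approximately. Venn and Venn--Abers predictors \cite{VSN,VP} report a set instead, and guarantee that one of its members is exactly calibrated. The main theorem of van der Laan and Alaa \cite[Theorem 3.1]{LA} establishes this guarantee for a general loss. It requires exchangeable data and a calibration algorithm that is symmetric and in-sample calibrated.

Much forecasting concerns time series, where exchangeability fails. The standard remedy is to assume weak dependence and to accept an error that depends on unknown mixing coefficients. This gives up the exactness that motivates Venn prediction. We ask whether exact calibration is possible for \emph{every} stationary series, with sets that are still narrow and accurate.

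\medskip
\noindent\textbf{Our Contributions.} We extend the theorem of \cite{LA} to stationary data, asymmetric calibrators and nonsmooth losses (Theorem~\ref{thm:general}), and show that its original form cannot be so extended (Theorem~\ref{thm:impossible}). The extended Venn set ranges over an unobserved future, so the difficulty is to make it small. Our main result (Theorem~\ref{thm:main}) does this with a new \emph{dyadic} calibrator. It gives exact calibration, a finite-sample width bound and a risk bound simultaneously, for all stationary laws. Theorem~\ref{thm:lower} gives lower bounds that match for quantile loss and match up to a logarithmic factor for squared loss.

\section{Preliminaries for calibration of dependent data}

\subsection{Notation}

Put $T=n+1$ with $n\ge1$, and let $[T]=\{1,\dots,T\}$. The observations $Z_t=(X_t,Y_t)$ take values in a standard Borel space $\Z=\mathcal X\times\mathcal Y$, and $Z_{a:b}=(Z_a,\dots,Z_b)$. We see $\Cn=Z_{1:n}$ and $X_{n+1}$, and we predict $Y_{n+1}$. A context may include lagged outcomes. The model $f$ is fixed. The loss $\ell:\R\times\Z\to\R$ has measurable left and right derivatives $\partial_-\ell,\partial_+\ell$ in its first argument. All procedures are measurable, and their random seeds are independent of the data. The symbol $\lesssim$ hides a universal constant.

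\subsection{Calibration for possibly nonsmooth losses}

A random prediction $p^*$ is \emph{marginally perfectly $\ell$-calibrated} if
\begin{equation}\label{eq:cal}
\E[\partial_-\ell(p^*,Z_{n+1})\mid p^*]\le 0\le \E[\partial_+\ell(p^*,Z_{n+1})\mid p^*]\quad\text{almost surely.}
\end{equation}
For differentiable losses this is the definition in \cite{LA}. For squared loss it reads $\E[Y_{n+1}\mid p^*]=p^*$. For the quantile loss $\ell_\alpha(p,y)=(1-\alpha)(y-p)_++\alpha(p-y)_+$, it says that $p^*$ is a $(1-\alpha)$-quantile of $Y_{n+1}$ given $p^*$.

A set computed from $(\Cn,X_{n+1})$ and a seed is \emph{valid} for a given law if it almost surely contains a random variable $p^*$ satisfying \eqref{eq:cal}, possibly defined on an extension of the probability space. This is validity in the sense of a calibrated selector \cite{VP,PV}. As in \cite{LA}, $p^*$ is an \emph{oracle} prediction that the user cannot compute. Large sets are trivially valid, so validity must be judged together with width.

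\subsection{Set calibrators for exchangeable data}

The method of \cite{LA} appends $(X_{n+1},y)$ to $\Cn$, recalibrates $f$, and collects the predictions at $X_{n+1}$ as $y$ varies. Its oracle is the member with $y=Y_{n+1}$. Allen et al.\ \cite{Allen} develop a related principle for predictive distributions. Petej and Vovk \cite{PV} treat unbounded regression, and Rossellini et al.\ \cite{RBRS} prove distribution-free calibration bounds for binary isotonic regression. These results concern exchangeable or i.i.d.\ data.

\subsection{Dependent and adversarial data}

For conformal prediction, Chernozhukov et al.\ \cite{CWZ} use block permutations to obtain approximate coverage for time series. Barber and Pananjady \cite{BP} bound the coverage loss of split conformal prediction under $\beta$-mixing.

Closer to our argument is online calibration of arbitrary binary sequences. Gupta and Ramdas \cite{GR} announce two nearby forecasts and let the outcome choose between them, which gives a small but nonzero calibration error. Qiao and Zheng \cite{QZ} and Arunachaleswaran et al.\ \cite{ACRS} produce forecasts within total distance $O(\sqrt T)$ of a perfectly calibrated sequence. A Venn set needs more: each round's distance to that sequence must be bounded \emph{before} the rest of the data are seen. Hu, Schneider and Wu \cite{HSW} obtain approximate online calibration for convex losses using bins at several scales.

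\section{Venn calibration framework for stationary data}

\subsection{Venn calibration with an imputed future}

A \emph{sequence calibrator} $\A$ maps $z_{1:T}\in\Z^T$ and a seed $\xi$ to predictions $p_t=\A_t(z_{1:T};\xi)$, $t\in[T]$. It may use the order of its input. Algorithm~\ref{alg:venn} places the test point at a random position in a window of length $T$, and imputes everything in the window that has not been observed.

\begin{algorithm}[htb]
\caption{Venn calibration with an imputed future}\label{alg:venn}
\begin{algorithmic}[1]
\REQUIRE Data $\Cn$, context $X_{n+1}$, sequence calibrator $\A$.
\STATE Draw $\tau$ uniformly from $[T]$ and, independently, the seed $\xi$.
\ENSURE $V=\big\{\A_\tau\big(Z_{T+1-\tau:n},(X_{n+1},y),z';\xi\big):y\in\mathcal Y,\ z'\in\Z^{T-\tau}\big\}$.
\end{algorithmic}
\end{algorithm}

Call $Z_{T+1:2T-1}$ a \emph{continuation} of the data if every $T$ consecutive entries of $Z_{1:2T-1}$ have the law of $Z_{1:T}$. We take $Z_{1:2T-1}$ independent of $(\tau,\xi)$ and define the oracle
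\begin{equation}\label{eq:oracle}
p^*=\A_\tau(Z_{T+1-\tau:2T-\tau};\xi).
\end{equation}
For a stationary process, the actual future is a continuation.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,series=cond]
\item\label{c:stat} \emph{Stationarity:} $Z_{1:n}$ and $Z_{2:n+1}$ have the same law.
\item\label{c:int} \emph{Integrability:} $\E|\partial_\pm\ell(\A_t(Z_{1:T};\xi),Z_t)|<\infty$ for all $t\in[T]$.
\item\label{c:ins} \emph{In-sample calibration:} for almost every value $z_{1:T}$ of the data and every Borel $H\subset\R$,
\[
\sum_{t=1}^T\E_\xi\big[\one\{p_t\in H\}\partial_-\ell(p_t,z_t)\big]\le0\le\sum_{t=1}^T\E_\xi\big[\one\{p_t\in H\}\partial_+\ell(p_t,z_t)\big].
\]
\end{enumerate}

\begin{theorem}[Marginal calibration under stationarity]\label{thm:general}
Under \ref{c:stat}, a continuation exists. Under \ref{c:stat}--\ref{c:ins}, for every continuation, the oracle \eqref{eq:oracle} belongs to $V$ and is marginally perfectly $\ell$-calibrated.
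\end{theorem}

The proof is the familiar averaging over a random shift. Theorem 3.1 of \cite{LA} is a special case. For exchangeable data, $Z_{T+i}=Z_i$ is a continuation, and for a symmetric calibrator \eqref{eq:oracle} is then exactly their oracle. In that case the continuation is already known, so only $Y_{n+1}$ has to be imputed. Under stationarity alone, this shortcut is unavailable to any algorithm.

\begin{theorem}[Imputing the test outcome is not enough]\label{thm:impossible}
Let $\mathcal Y=[0,1]$ and let $\pi$ be a Markov kernel from $\Z^{n+1}$ to $[0,1]$. Suppose that $p^*\sim\pi(\cdot\mid Z_{1:n+1})$ satisfies $\E[Y_{n+1}\mid p^*]=p^*$ under every law obeying \ref{c:stat}. Then $\pi(\cdot\mid z_{1:n+1})$ is the point mass at $y_{n+1}$, for every $z_{1:n+1}$.
\end{theorem}

Thus, for squared loss, a Venn set of the form used in \cite{LA} equals $[0,1]$ if its oracle is calibrated for all stationary laws. On the other hand, Algorithm~\ref{alg:venn} imputes half of the window on average. If $\A$ is the sample mean, the expected width of $V$ is at least $1/2$. We need a calibrator whose prediction at time $t$ is almost determined before the future is known.

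\subsection{Dyadic Venn calibration}

We use the following conditions on the loss. Here $\kappa\in(0,1]$ is a constant.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{c:convex} \emph{Convexity:} each $\ell(\cdot,z)$ is convex on $\R$ with a minimizer $p_\circ(z)\in[0,1]$, measurable in $z$, and $|\partial_\pm\ell(p,z)|\le1$ for $p\in[0,1]$. We fix a measurable subgradient $\psi(p,z)$ with $\psi(0,z)\le0\le\psi(1,z)$.
\item\label{c:quad} \emph{Quadratic growth:} $|\psi(p,z)|\ge\kappa|p-p_\circ(z)|$ for all $p\in[0,1]$ and all $z$.
\item\label{c:sharp} \emph{Linear growth:} $|\psi(p,z)|\ge\kappa$ for all $p\in[0,1]$ and all $z$.
\end{enumerate}

Let $\mathcal Y\subset[0,1]$. The squared loss $(p-y)^2/2$ satisfies \ref{c:convex} and \ref{c:quad} with $\kappa=1$. Suitably scaled Huber and expectile losses satisfy them too. The quantile loss satisfies \ref{c:convex} and \ref{c:sharp} with $\kappa=\min\{\alpha,1-\alpha\}$, on taking $\psi=\partial_-\ell$ at $p=0$ and $\psi=\partial_+\ell$ elsewhere.

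The calibrator makes two passes. The forward pass issues forecasts $q_t$ whose residuals $\psi(q_t,z_t)$ nearly cancel in every dyadic interval. It also sets aside a reserve of rounds at each scale. The backward pass moves leftover residual up the dyadic tree through these reserves until it is absorbed exactly. Only reserve rounds at coarse scales can move far. There are few of them, and they are identified in advance.

\paragraph{Cells and tuning.} A \emph{cell} of depth $k\in\{0,\dots,L\}$ is an interval $D=[i2^{-k},(i+1)2^{-k}]\subset[0,1]$ with $i$ an integer. Its length is $|D|$. Cells form a binary tree whose \emph{leaves} have depth $L$. With $\Lambda=\log(e+\kappa T)$, we use these parameters for $0\le k<L$:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $L$ & $\lambda_k$ & $B_k$ & $m_k$\\
\midrule
Under \ref{c:quad} & $\max\{0,\lfloor\frac12\log_2(\kappa T/\Lambda)\rfloor\}$ & $2^{k-L-2}$ & $(2L+1)/\lambda_k$ & $41\cdot2^kB_k/\kappa$\\[2pt]
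Under \ref{c:sharp} & $\max\{0,\lfloor\frac12\log_2(\kappa T)\rfloor\}$ & $2^{k/2-L-3}$ & $(2k+3)/\lambda_k$ & $16B_k/\kappa$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $\lambda_k\le1/8$ and $B_k\ge(2k+3)/\lambda_k$.

The model enters through $N\ge1$ \emph{benchmarks} $b_t^1,\dots,b_t^N\in[0,1]$, each a function of $(z_{1:t-1},x_t)$. The simplest choice is $N=1$ and $b^1_t=f(x_t)$. A benchmark may also be any point calibrator refitted on $z_{1:t-1}$.

\paragraph{Forward pass.} Let $\Gamma$ be the following continuous path of pairs $(q,\nu)$, where $\nu$ is a probability on the leaves containing $q$. The point $q$ runs from $0$ to $1$. While it crosses a leaf, $\nu$ is the point mass at that leaf. At the common endpoint of two leaves, $q$ pauses while $\nu$ moves linearly from the left leaf to the right leaf.

\begin{algorithm}[htb]
\caption{Forward pass of the dyadic calibrator}\label{alg:forward}
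\begin{algorithmic}[1]
\REQUIRE Sequence $z_{1:T}$, benchmarks, rate $\eta\in(0,1/2]$. Below, $k$ is the depth of $D$.
\STATE Set $W_0^\pm(D)=4^{-k}/8$ for each non-leaf $D$, and $W_0^j=1/(2N)$ for $j\in[N]$.
\FOR{$t=1,\dots,T$}
\STATE Set $\delta_t(D)=1$ if $D$ is a leaf or $\sum_{s<t}u_s(D)<m_k$. Otherwise set $\delta_t(D)=8\lambda_k$.
\STATE Define $a_t(D;\nu)=\nu\{\text{leaves inside }D\}\prod_{D'\supsetneq D}(1-\delta_t(D'))$ and
\[
G_t(q,\nu)=\sum_{D\text{ non-leaf}}\lambda_k\{W^+_{t-1}(D)-W^-_{t-1}(D)\}a_t(D;\nu)+\eta\sum_{j=1}^NW^j_{t-1}(q-b_t^j).
\]
\STATE Let $(q_t,\nu_t)$ be the first point of $\Gamma$ with $G_t\ge0$, or its last point if there is none.
\STATE Set $a_t(D)=a_t(D;\nu_t)$ and $u_t(D)=\delta_t(D)a_t(D)$. Draw a cell $D_t$ with probabilities $u_t(\cdot)$.
\STATE Output $q_t$ and $I_t=[q_t-6|D_t|,\,q_t+6|D_t|]\cap[0,1]$.
\STATE Read $y_t$, set $r_t=\psi(q_t,z_t)$, and update
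\[
W_t^\pm(D)=W^\pm_{t-1}(D)\{1\pm\lambda_ka_t(D)r_t\},\qquad W_t^j=W_{t-1}^j\{1+\eta(q_t-b_t^j)r_t\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

One can picture round $t$ descending from the root towards a leaf drawn from $\nu_t$, and stopping at each cell $D$ with probability $\delta_t(D)$. It reaches $D$ with probability $a_t(D)$ and stops there with probability $u_t(D)$. In particular $\sum_Du_t(D)=1$. The choice of $q_t$ is an instance of defensive forecasting \cite{VTS}, which is closely related to the deterministic calibration of \cite{KF}. The multiplicative updates are those of \cite{CMS}.

\paragraph{Backward pass.} For each cell put
\[
M^\pm(D)=\sum_tu_t(D)(\pm r_t)_+,\qquad M(D)=M^+(D)+M^-(D).
\]
Call $D$ \emph{terminal} if it is a leaf or $\sum_{t\le T}u_t(D)<m_k$. Any other cell is \emph{active} if $M(D)\ge16B_k$, and \emph{quiet} otherwise. Starting from the leaves, define the \emph{export}
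\begin{equation}\label{eq:export}
e(D)=\begin{cases}0,&D\text{ quiet},\\ M^+(D)-M^-(D)+\sum_{D'\text{ child of }D}e(D'),&\text{otherwise}.\end{cases}
\end{equation}
Suppose $D_t=D$. If $r_t$ and $e(D)$ are both positive, \emph{promote} round $t$ with probability $e(D)/M^+(D)$. If both are negative, promote it with probability $-e(D)/M^-(D)$. Otherwise do not promote it. Lemma~\ref{lem:export} shows that these ratios are at most one.

A round that is not promoted joins the \emph{pool} of $D_t$. A promoted round joins the pool of the parent of $D_t$, except that a round promoted from the root receives $p_t=p_\circ(z_t)$. Let $\omega_t(D)$ be the overall probability that round $t$ joins the pool of $D$. Every round in that pool receives the prediction $p_t=v_D$, the smallest minimizer of
\[
F_D(p)=\sum_t\omega_t(D)\ell(p,z_t)\quad\text{over}\quad \widetilde D=\{p\in[0,1]:\operatorname{dist}(p,D)\le2|D|\}.
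\]
This defines a sequence calibrator. Its seed $\xi$ consists of the independent uniform variables used to draw the cells and the promotions. The quantities $q_t,u_t,e,\omega_t,v_D$ do not depend on $\xi$.

\begin{theorem}[Dyadic calibration of arbitrary sequences]\label{thm:seq}
Assume \ref{c:convex} and either \ref{c:quad} or \ref{c:sharp}, with the corresponding tuning. Put
\[
\varepsilon_T=\Lambda^{3/2}(\kappa T)^{-1/2}\ \text{ under \ref{c:quad}},\qquad \varepsilon_T=(\kappa T)^{-1/2}\ \text{ under \ref{c:sharp}}.
\]
For every $z_{1:T}\in\Z^T$:
\begin{enumerate}[label=(\roman*)]
\item The inequalities in \ref{c:ins} hold, and $p_t\in I_t$ for all $t$.
\item $T^{-1}\sum_t\E_\xi|I_t|\lesssim\varepsilon_T$.
\item If $\eta=\min\{1/2,\sqrt{\log(2N)/T}\}$, then $\sum_t\{\ell(q_t,z_t)-\ell(b_t,z_t)\}\le2\sqrt{T\log(2N)}$ for every fixed convex combination $b_t$ of the benchmarks.
\item If each $\ell(\cdot,z)$ is $\mu$-strongly convex on $[0,1]$, with $\mu\in(0,1]$, and $\eta=\mu/2$, then $\sum_t\{\ell(q_t,z_t)-\ell(b_t^j,z_t)\}\le2\log(2N)/\mu$ for every $j$.
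\end{enumerate}
\end{theorem}

The \emph{dyadic Venn predictor} draws $\tau$ uniformly from $[T]$, runs Algorithm~\ref{alg:forward} on the last $\tau-1$ observations followed by $X_{n+1}$, and returns $q=q_\tau$ and $I=I_\tau$. No imputation has to be carried out, because $I$ contains the whole set $V$ of Algorithm~\ref{alg:venn}. The following is our main result.

\begin{theorem}[Calibration, width and risk of dyadic Venn prediction]\label{thm:main}
Assume \ref{c:stat} and the conditions of Theorem~\ref{thm:seq}.
\begin{enumerate}[label=(\roman*)]
\item The interval $I$ contains a marginally perfectly $\ell$-calibrated prediction.
\item $\E|I|\lesssim\varepsilon_T$, whatever the benchmarks.
\item Let $b_t^j=h_j(x_t)$ for fixed functions $h_j:\mathcal X\to[0,1]$. With $\eta$ as in Theorem~\ref{thm:seq}(iii),
\[
\E\ell(q,Z_{n+1})-\E\ell(h(X_{n+1}),Z_{n+1})\le2\sqrt{\log(2N)/T}\quad\text{for all }h\in\operatorname{conv}\{h_1,\dots,h_N\}.
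\]
In the setting of Theorem~\ref{thm:seq}(iv), the bound is $2\log(2N)/(\mu T)$ for $h\in\{h_1,\dots,h_N\}$.
\end{enumerate}
\end{theorem}

In (iii) we normalize $\ell(p_\circ(z),z)=0$, so that all risks are finite. Since the loss is $1$-Lipschitz on $[0,1]$, these bounds extend to every selection from $I$, including the oracle, at an additional cost of $\E|I|$. As an example, take as benchmarks $0$, $1$ and $\one\{f\ge c_j\}$ for $J$ thresholds $c_j$. The predictor then competes with every nondecreasing $[0,1]$-valued step function of $f$ on that grid, at a cost that depends on $J$ only logarithmically. It thus plays the role of Venn--Abers calibration.

If the data happen to be i.i.d., the point forecast inherits conditional calibration from a good benchmark. Write $\widehat f(x)$ for the value of $q$ when $X_{n+1}=x$.

\begin{corollary}[Conditional calibration for i.i.d.\ data]\label{cor:cond}
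Take i.i.d.\ data with $\mathcal Y\subset[0,1]$, the loss $(p-y)^2/2$, and $\eta=1/2$. Use the single benchmark $\widehat\theta_t(f(x_t))$, where $\widehat\theta_t$ is fitted on $z_{1:t-1}$. Suppose that $\E\{\widehat\theta_t(f(X_t))-\E[Y_t\mid f(X_t)]\}^2\le Kt^{-2/3}$ for all $t$. Then
\[
\E\Big\{\E\big[Y_{n+1}-\widehat f(X_{n+1})\mid\widehat f(X_{n+1}),\Cn,\tau\big]\Big\}^2\le3KT^{-2/3}+4\log(2)/T.
\]
\end{corollary}

The hypothesis is the usual rate for estimating a monotone or bounded-variation calibration function. The conclusion has the same order as \cite[Theorem 3.4]{LA}.

\paragraph{Computational considerations.} The function $G_t$ is piecewise affine along $\Gamma$, and one traversal of the tree computes all its pieces. A round therefore takes $O(\sqrt n+N)$ arithmetic operations. The interval $I$ takes $O(n^{3/2}+nN)$, apart from evaluating the benchmarks. The backward pass is needed only in the proof.

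\subsection{Optimality of the width}

An \emph{interval procedure} maps $(\Cn,X_{n+1})$ and a seed to a closed interval $I\subset[0,1]$ and a point $q\in I$. A set predictor can be replaced by its closed convex hull without affecting its diameter or losing validity.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Take the quantile loss, $\mathcal Y=[0,1]$ and $\kappa=\min\{\alpha,1-\alpha\}$. If an interval procedure is valid for all i.i.d.\ laws, then under one of them
\[
\E|I|\ge\tfrac1{60}\min\{1,(\kappa n)^{-1/2}\}.
\]
\item Take the squared loss, $\mathcal X=[0,1]$, $\mathcal Y=\{0,1\}$ and $f(x)=x$. Suppose an interval procedure is valid for all laws obeying \ref{c:stat}. With suprema over those laws, put
\[
w=\sup\E|I|,\qquad\rho=\sup\E\big[(q-Y_{n+1})^2-(f(X_{n+1})-Y_{n+1})^2\big].
\]
Then $w+\rho\ge10^{-4}n^{-1/2}$.
\end{enumerate}
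\end{theorem}

For quantile loss, the minimax width is therefore of order $\min\{1,(\kappa n)^{-1/2}\}$ over the i.i.d., the exchangeable and the stationary laws alike. Dropping exchangeability costs only a constant factor, uniformly in $n$ and $\alpha$. For squared loss, Theorem~\ref{thm:main} gives $\rho=O(1/n)$ and $w=O(n^{-1/2}\log^{3/2}n)$.

The proof of (ii) embeds an early-stopping adversary, a device used in \cite{QZ}, in a periodic process. A matching lower bound for online smooth calibration is cited in \cite{gap}. We have not seen its proof and do not use it, and we claim no priority for the sequential part of our argument.

\section{Applications to conformal prediction}

Let $\mathcal S:\Z\to[0,1]$ be a conformity score. A real-valued score can first be passed through a strictly increasing map into $[0,1]$. Following \cite{LA}, we calibrate with the loss $\ell_\alpha(p,\mathcal S(z))$. The dyadic Venn interval $I$ gives an inner and an outer prediction set,
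\[
\widehat C^-=\{y:\mathcal S(X_{n+1},y)<\min I\},\qquad\widehat C^+=\{y:\mathcal S(X_{n+1},y)\le\max I\}.
\]

\begin{corollary}[Quantile-conditional coverage]\label{cor:cp}
Under \ref{c:stat}, the oracle quantile $p^*\in I$ satisfies
\[
\PP(Y_{n+1}\in\widehat C^-\mid p^*)\le1-\alpha\le\PP(Y_{n+1}\in\widehat C^+\mid p^*)\quad\text{almost surely}.
\]
The expected distance between the two thresholds is $\lesssim(n\min\{\alpha,1-\alpha\})^{-1/2}$.
\end{corollary}

This is a stationary counterpart of \cite[Theorem 4.1]{LA}, which assumes exchangeability and that no score equals its fitted quantile. Here ties are allowed.

\section{Scope and limitations}

The guarantees under stationarity average over the data and the random seeds, and the width bound holds in expectation. The width and risk bounds require \ref{c:convex}, which for squared loss means bounded outcomes. A factor $\log^{3/2}n$ separates our upper and lower bounds for that loss. Our constants are large and we report no experiments. When exchangeability is credible, the sets of \cite{LA} may well be narrower.

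\appendix

\section{Proofs}

\subsection{Proofs for Venn calibration under stationarity}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $Q$ be a regular conditional law of $Z_{n+1}$ given $Z_{1:n}$. For $i=1,\dots,n$, draw $Z_{i+n+1}$ from $Q(\cdot\mid Z_{i+1:i+n})$. Suppose $Z_{i:i+n}$ has the law of $Z_{1:T}$. By \ref{c:stat}, $Z_{i+1:i+n}$ has the law of $Z_{1:n}$, and hence $Z_{i+1:i+n+1}$ has the law of $Z_{1:T}$. By induction we obtain a continuation.

Now take any continuation. The $t$-th entry of $Z_{T+1-t:2T-t}$ is $Z_{n+1}$. So $p^*$ is the member of $V$ with $y=Y_{n+1}$ and $z'=Z_{T+1:2T-\tau}$. Each such window has the law of $Z_{1:T}$. Conditioning on $\tau$ therefore gives
\begin{equation}\label{eq:shift}
\E\,\varphi_\tau(Z_{T+1-\tau:2T-\tau};\xi)=\frac1T\sum_{t=1}^T\E\,\varphi_t(Z_{1:T};\xi)
\end{equation}
for any integrable functions $\varphi_t$. Take $\varphi_t(z_{1:T};\xi)=\one\{p_t\in H\}\partial_+\ell(p_t,z_t)$, which is integrable by \ref{c:int}. Then \ref{c:ins} yields $\E[\one\{p^*\in H\}\partial_+\ell(p^*,Z_{n+1})]\ge0$ for every Borel $H$. This is the right inequality in \eqref{eq:cal}. The left one follows in the same way from $\partial_-\ell$.
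\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Form a directed graph on $\Z^n$ in which each word $\gamma=z_{1:n+1}$ is an edge from $z_{1:n}$ to $z_{2:n+1}$. Every vertex can be reached from every other. Label the edge $\gamma$ with the finite signed measure
\[
\sigma_\gamma(dp)=(p-y_{n+1})\,\pi(dp\mid\gamma).
\]
The uniform law on the edges of a closed walk, counted with multiplicity, obeys \ref{c:stat}. Calibration under this law says that the labels along the walk sum to the zero measure. Hence two walks with the same endpoints have the same sum of labels.

Fix an edge $\gamma$ from $v$ to $v'$, a context $x_0$, and $y\in[0,1]$. Appending $n$ copies of $(x_0,y)$ leads from each of $v$ and $v'$ to the same vertex. Thus $\sigma_\gamma$ is a signed sum of $2n$ labels, each equal to $(p-y)$ times a probability measure. Consequently
\[
\int_{p\ne y}\frac{|\sigma_\gamma|(dp)}{|p-y|}\le2n\qquad\text{for every }y\in[0,1].
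\]
Integrate over $y$ and apply Tonelli's theorem. Since $\int_0^1|p-y|^{-1}dy=\infty$ for every $p\in[0,1]$, we get $\sigma_\gamma=0$. So $\pi(\cdot\mid\gamma)$ is concentrated at $y_{n+1}$.
\end{proof}

\subsection{Proofs for dyadic Venn calibration}

Fix $z_{1:T}$. Throughout, $k$ is the depth of $D$, and sums over $D'$ run over the children of $D$. Put $R_t(D)=\sum_{s\le t}a_s(D)r_s$ and $R(D)=R_T(D)$. Since $a_t(D)=u_t(D)+\sum_{D'}a_t(D')$,
\begin{equation}\label{eq:add}
R(D)=M^+(D)-M^-(D)+\sum_{D'}R(D').
\end{equation}

\begin{lemma}[Residual bounds]\label{lem:res}
For every non-leaf $D$, both $|R(D)|$ and $|M^+(D)-M^-(D)|$ are at most $M(D)/8+B_k$. For every $j\in[N]$,
\begin{equation}\label{eq:bench}
\sum_tr_t(q_t-b_t^j)\le\frac{\log(2N)}\eta+\eta\sum_t(q_t-b_t^j)^2.
\end{equation}
\end{lemma}

\begin{proof}
Every update multiplies a weight by a factor $1+x$ with $|x|\le1/2$, so all weights are positive. Their initial sum is at most $\sum_{k\ge0}2\cdot2^k4^{-k}/8+1/2=1$. In round $t$ the sum changes by $r_tG_t(q_t,\nu_t)$. By continuity along $\Gamma$, one of three cases occurs at $(q_t,\nu_t)$: $G_t=0$; or $G_t>0$ and $q_t=0$; or $G_t<0$ and $q_t=1$. As $\psi(0,\cdot)\le0\le\psi(1,\cdot)$, the change is never positive. So every weight is always at most $1$.

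We take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $|r_s|\le1$ and $a_s(D)\le1$. Applied to $W^j_T$, this gives \eqref{eq:bench}. Applied to $W_t^\pm(D)$, it gives, for every $t\le T$,
\[
|R_t(D)|\le\lambda_k\sum_{s\le T}a_s(D)|r_s|+\frac{(2k+3)\log2}{\lambda_k}\le\frac{M(D)}8+B_k.
\]
The last step uses $u_s(D)\ge8\lambda_ka_s(D)$. Finally, $\delta_t(D)$ equals $1$ up to some time $t_0\le T$ and equals $8\lambda_k$ afterwards. Hence
\[
M^+(D)-M^-(D)=(1-8\lambda_k)R_{t_0}(D)+8\lambda_kR_T(D),
\]
and this convex combination obeys the same bound.
\end{proof}

\begin{lemma}[The reserves cover the exports]\label{lem:export}
Every cell satisfies $-M^-(D)\le e(D)\le M^+(D)$. Every quiet cell satisfies $|\sum_{D'}e(D')|\le9B_k$. With the tuning for \ref{c:sharp}, no cell is quiet.
\end{lemma}

\begin{proof}
Put $d(D)=R(D)-e(D)$ and $s(D)=\sum_{D'}d(D')$. We first compute $d$ for each type of cell.
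\begin{itemize}
\item If $D$ is terminal, then $\delta_t(D)=1$ for all $t$. Its strict descendants have $a_t=u_t=0$, so they are terminal with $R=e=0$. Thus $e(D)=M^+(D)-M^-(D)$ and $d(D)=0$.
\item If $D$ is quiet, then $|d(D)|=|R(D)|\le3B_k$ by Lemma~\ref{lem:res}.
\item If $D$ is active, then $d(D)=s(D)$ by \eqref{eq:export} and \eqref{eq:add}.
\end{itemize}

With the tuning for \ref{c:sharp}, a non-terminal cell has $M(D)\ge\kappa m_k=16B_k$, so it is active. Induction from the leaves gives $d=s=0$ everywhere. With the tuning for \ref{c:quad}, we have $B_{k+1}=B_k/2$ for $k+1<L$, and $d=0$ at the leaves. Induction then gives $|s(D)|\le3B_k$ and $|d(D)|\le3B_k$ for every non-leaf $D$. In both cases, therefore, $|s(D)|\le3B_k$.

The first claim is immediate for terminal and quiet cells. For an active cell, write $M=M(D)\ge16B_k$. Lemma~\ref{lem:res} gives
\[
|e(D)|=|R(D)-s(D)|\le\frac M8+4B_k\le\frac{12M}{32},
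\]
whereas
\[
\min\{M^+(D),M^-(D)\}\ge\frac12\Big(M-\frac M8-B_k\Big)\ge\frac{13M}{32}.
\]
For a quiet cell, \eqref{eq:add} gives $\sum_{D'}e(D')=R(D)-\{M^+(D)-M^-(D)\}-s(D)$. Each of these three terms has absolute value at most $3B_k$.
\end{proof}

\begin{lemma}[Each pool has a nearby minimizer]\label{lem:pool}
For every cell $D$, the value $v_D$ minimizes $F_D$ over all of $\R$.
\end{lemma}

\begin{proof}
The function $\Psi(p)=\sum_t\omega_t(D)\psi(p,z_t)$ is a subgradient of the convex function $F_D$. It suffices to find $p_-\le p_+$ in $\widetilde D$ with $\Psi(p_-)\le0\le\Psi(p_+)$, since $[p_-,p_+]$ then contains a global minimizer.

Write $D=[a,b]$ and $h=b-a$. If $\omega_t(D)>0$, then $\nu_t$ charges a leaf inside $D$, so $q_t\in D$. By the promotion rule, the expected total residual of the rounds promoted out of a cell equals the export of that cell. Hence
\[
\sum_t\omega_t(D)r_t=M^+(D)-M^-(D)-e(D)+\sum_{D'}e(D').
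\]
If $D$ is not quiet, this is zero by \eqref{eq:export}. Subgradients are nondecreasing, so $\psi(a,z_t)\le r_t\le\psi(b,z_t)$ for the rounds in the pool. Thus $\Psi(a)\le0\le\Psi(b)$.

Suppose $D$ is quiet, so that \ref{c:quad} and its tuning are in force. Let $p_+=\min\{1,b+2h\}$. If $p_+=1$, then $\Psi(p_+)\ge0$ by \ref{c:convex}. Otherwise we claim that, whenever $q_t\in D$,
\begin{equation}\label{eq:slack}
\psi(p_+,z_t)\ge\kappa h-2|r_t|.
\end{equation}
If $p_\circ(z_t)\le b+h$, then $p_+$ lies at least $h$ to the right of a minimizer, and $\psi(p_+,z_t)\ge\kappa h$ by \ref{c:quad}. If $p_\circ(z_t)>b+h$, then $|r_t|\ge\kappa h$ by \ref{c:quad}, and $\psi(p_+,z_t)\ge r_t\ge\kappa h-2|r_t|$. This proves \eqref{eq:slack}.

No round is promoted out of $D$. So $\omega_t(D)$ is $u_t(D)$ plus the probability of promotion from a child. Apply \eqref{eq:slack} to the first part, and $\psi(p_+,z_t)\ge r_t$ to the second. With Lemma~\ref{lem:export} we obtain
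\[
\Psi(p_+)\ge\kappa hm_k-2M(D)+\sum_{D'}e(D')\ge41B_k-32B_k-9B_k=0.
\]
The mirror-image argument gives $\Psi(p_-)\le0$ for $p_-=\max\{0,a-2h\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
(i) Let $\omega_t^\circ$ be the probability that round $t$ is promoted from the root. Then
\[
\sum_t\E_\xi[\one\{p_t\in H\}\partial_\pm\ell(p_t,z_t)]=\sum_{D:\,v_D\in H}\partial_\pm F_D(v_D)+\sum_{t:\,p_\circ(z_t)\in H}\omega_t^\circ\,\partial_\pm\ell(p_\circ(z_t),z_t).
\]
By Lemma~\ref{lem:pool}, every derivative on the right is taken at a global minimizer. The right derivatives are therefore nonnegative and the left derivatives nonpositive, as \ref{c:ins} requires.

A round in the pool of $D$ has $q_t\in D$ and $p_t\in\widetilde D$. Hence $|p_t-q_t|\le3|D|\le6|D_t|$. A round promoted from the root has $I_t=[0,1]$. In either case $p_t\in I_t$.

(ii) For a non-leaf $D$, the definition of $\delta_t$ gives $\sum_tu_t(D)\le m_k+1+8\lambda_k\sum_ta_t(D)$. There are $2^k$ cells of depth $k$, and in each round their values $a_t(D)$ sum to at most $1$. Hence
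\[
\frac1{12}\sum_t\E_\xi|I_t|\le\sum_D|D|\sum_tu_t(D)\le\sum_{k<L}\big(m_k+1+8\lambda_k2^{-k}T\big)+2^{-L}T.
\]
If $L=0$, then $\varepsilon_T\ge1/2$ and the claim follows from $|I_t|\le1$. Let $L\ge1$. Under \ref{c:sharp} we have $2^L\le\sqrt{\kappa T}<2^{L+1}$, and the right side is at most a constant times
\[
\sum_{k\ge0}2^{-k/2}\Big\{\frac{(2k+3)2^L}\kappa+2^{-L}T\Big\}\lesssim\sqrt{T/\kappa}.
\]
Under \ref{c:quad} we have $2^L\le\sqrt{\kappa T/\Lambda}<2^{L+1}$, $L\lesssim\Lambda$ and $m_k=164(2L+1)2^L/\kappa$. The right side is then at most a constant times
\[
L^22^L/\kappa+L2^{-L}T\lesssim\Lambda^{3/2}\sqrt{T/\kappa}.
\]

(iii) Convexity gives $\ell(q_t,z_t)-\ell(b_t,z_t)\le r_t(q_t-b_t)$. Averaging \eqref{eq:bench} over $j$ with the weights that define $b_t$ bounds the sum by $\log(2N)/\eta+\eta T$. This proves the claim if $\log(2N)\le T/4$. Otherwise the trivial bound $T$ suffices.

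(iv) Strong convexity gives $\ell(q_t,z_t)-\ell(b^j_t,z_t)\le r_t(q_t-b_t^j)-\frac\mu2(q_t-b_t^j)^2$. Sum over $t$ and use \eqref{eq:bench} with $\eta=\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair $(q_t,I_t)$ depends only on $z_{1:t-1}$, $x_t$ and $\xi$. By Theorem~\ref{thm:seq}(i), $V\subset I$ and \ref{c:ins} holds. Condition \ref{c:int} follows from \ref{c:convex}, because $p_t\in[0,1]$. Theorem~\ref{thm:general} now gives (i). For (ii) and (iii), apply \eqref{eq:shift} with $\varphi_t=|I_t|$ and with $\varphi_t=\ell(q_t,z_t)-\ell(h(x_t),z_t)$, and use Theorem~\ref{thm:seq}(ii)--(iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Let $\theta_0(f(X))=\E[Y\mid f(X)]$. On the input $Z_{1:T}$, both $q_t$ and $b_t^1$ are functions of $(Z_{1:t-1},f(X_t))$. Given these variables, $Y_t$ has mean $\theta_0(f(X_t))$. Taking expectations in Theorem~\ref{thm:seq}(iv) gives
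\[
\sum_t\E\{q_t-\theta_0(f(X_t))\}^2\le\sum_t\E\{b_t^1-\theta_0(f(X_t))\}^2+4\log2\le3KT^{1/3}+4\log2.
\]
By \eqref{eq:shift}, the left side equals $T\,\E\{\widehat f(X_{n+1})-\theta_0(f(X_{n+1}))\}^2$. Given $(\Cn,\tau)$, the function $\widehat f$ depends on $x$ only through $f(x)$. We may therefore replace $Y_{n+1}$ by $\theta_0(f(X_{n+1}))$ in the conditional expectation of the statement. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We use Le Cam's two-point method. Let $\beta=1-\alpha$ and $\epsilon=\frac14\min\{\kappa,\sqrt{\kappa/n}\}$. Under $\PP_\pm$, let the contexts be constant and the outcomes i.i.d.\ in $\{0,1\}$, with $\PP_\pm(Y=0)=\beta\pm\epsilon$. The variable $\zeta=\one\{Y_{n+1}=0\}-\beta$ is independent of $I$. It satisfies $\E_\pm\zeta=\pm\epsilon$ and $\E_\pm|\zeta|\le2\alpha\beta+\epsilon\le3\kappa$.

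Fix $c\in(0,1)$. We have $\partial_-\ell_\alpha(p,Y_{n+1})\ge\zeta$ for $p>c$, and $\partial_+\ell_\alpha(p,Y_{n+1})\le\zeta$ for $p\le c$. So, under either law, a calibrated $p^*\in I$ satisfies
\[
\E[\zeta\one\{p^*>c\}]\le0\le\E[\zeta\one\{p^*\le c\}].
\]
Replacing $p^*$ by $q$ changes these indicators only when $c\in I$. Since $\zeta$ is independent of $(q,I)$,
\[
\epsilon\,\PP_+(q>c)\le3\kappa\,\PP_+(c\in I),\qquad\epsilon\,\PP_-(q\le c)\le3\kappa\,\PP_-(c\in I).
\]
The Kullback--Leibler divergence between the two laws of $\Cn$ is at most
\[
\frac{4n\epsilon^2}{(\beta-\epsilon)(\alpha+\epsilon)}\le\frac{\kappa/4}{3\kappa/8}=\frac23.
\]
Pinsker's inequality gives $\PP_+(q>c)+\PP_-(q\le c)\ge1-3^{-1/2}\ge2/5$. Adding the two bounds and integrating over $c$ yields $\E_+|I|+\E_-|I|\ge2\epsilon/(15\kappa)$. One of the two terms is at least $\epsilon/(15\kappa)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
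The constant sequence $(0,0)$ shows that $\rho\ge0$. Put $\epsilon=\sqrt n\,(w+\rho)$.

\emph{Step 1: periodic laws.} Take a word $z_{1:\sigma}$ with $1\le\sigma\le n$, and follow it by $n$ copies of $(0,0)$. Repeat this block periodically with a uniformly random phase. The resulting law obeys \ref{c:stat}. Let $\langle\cdot\rangle_t$ denote expectation over the procedure's seed when the test point is entry $t$ of the block. For $t\le\sigma$, the procedure sees only copies of $(0,0)$, then $z_{1:t-1}$, then $x_t$. So the law of $q$ under $\langle\cdot\rangle_t$ depends only on $(z_{1:t-1},x_t)$. Define
\[
R_j=\sum_{t\le\sigma}\langle q^j(y_t-q)\rangle_t\quad(j=1,2),\qquad F=\sum_{t=\sigma+1}^{\sigma+n}\langle q^2\rangle_t.
\]
A calibrated $p^*\in I$ has $\E[(p^*)^j(Y_{n+1}-p^*)]=0$, and $p\mapsto p^j(y-p)$ is $3$-Lipschitz on $[0,1]$. Hence $|\E[q^j(Y_{n+1}-q)]|\le3w$. Multiply this bound and the excess risk bound by the block length, which is at most $2n$. This gives
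\begin{equation}\label{eq:word}
|R_j|\le6nw+F,\qquad F+\sum_{t\le\sigma}\langle(q-y_t)^2-(x_t-y_t)^2\rangle_t\le2n\rho.
\end{equation}
These inequalities hold for every word.

\emph{Step 2: a random word.} Start from $S_0=0$. In round $t$ put $x_t=\frac12+S_{t-1}/\sqrt n$, draw $y_t$ from the Bernoulli$(x_t)$ law, and set
\[
\Delta_t=\langle q(y_t-q)\rangle_t,\qquad S_t=S_{t-1}+\Delta_t.
\]
Stop at the first time $\sigma$ with $|S_\sigma|>\sqrt n/4$ or $\sigma=n$. Then $x_t\in[1/4,3/4]$ for $t\le\sigma$. Also $R_1=S_\sigma$ and $|R_1|\le\sqrt n/4+1\le5\sqrt n/4$.

From now on $\E$ refers to this random word. The event $\{t\le\sigma\}$, the context $x_t$ and the law of $q$ at position $t$ are determined by $y_{1:t-1}$. With $F'=\sum_{t\le\sigma}\langle(q-x_t)^2\rangle_t$, taking expectations in \eqref{eq:word} therefore gives
\begin{equation}\label{eq:means}
\E F+\E F'\le2n\rho\le2\epsilon n,\qquad\E|R_j|\le6nw+2n\rho\le6\epsilon\sqrt n.
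\end{equation}
By Markov's inequality, $\PP(\sigma<n)\le24\epsilon$. Thus $\E\sigma\ge(1-24\epsilon)n$.

\emph{Step 3: a quantity with positive drift.} Telescoping $S_t/2+S_t^2/(2\sqrt n)$ gives
\[
\Phi:=\frac{R_1}2+\frac{R_1^2}{2\sqrt n}-R_2=\sum_{t\le\sigma}\Big\{\langle q(x_t-q)(y_t-q)\rangle_t+\frac{\Delta_t^2}{2\sqrt n}\Big\}.
\]
Given the past, the first term in braces has mean $\langle q(x_t-q)^2\rangle_t\ge0$. The conditional mean of $\Delta_t^2$ is at least the conditional variance of $\Delta_t$, which is
\[
x_t(1-x_t)\langle q\rangle_t^2\ge\frac3{16}\Big\{\frac1{32}-\langle(q-x_t)^2\rangle_t\Big\}.
\]
Here we used $1/16\le x_t^2\le2\langle q\rangle_t^2+2\langle(q-x_t)^2\rangle_t$. By \eqref{eq:means},
\[
\E\Phi\ge\frac3{32\sqrt n}\Big(\frac{\E\sigma}{32}-\E F'\Big)\ge\frac{3\sqrt n}{32}\Big(\frac1{32}-3\epsilon\Big).
\]
On the other hand, $\Phi\le2|R_1|+|R_2|$, so $\E\Phi\le18\epsilon\sqrt n$. Together these give $195\epsilon\ge1/32$, and hence $\epsilon\ge10^{-4}$.
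\end{proof}

\subsection{Proofs for conformal prediction}

\begin{proof}[Proof of Corollary~\ref{cor:cp}]
Write $S=\mathcal S(Z_{n+1})$. For the quantile loss, \eqref{eq:cal} reads
\[
\PP(S<p^*\mid p^*)\le1-\alpha\le\PP(S\le p^*\mid p^*).
\]
Theorem~\ref{thm:main}(i) provides such a $p^*$ with $\min I\le p^*\le\max I$, which gives both coverage inequalities. The bound on the distance between the thresholds is Theorem~\ref{thm:main}(ii) under \ref{c:sharp}.
\end{proof}

\end{document}
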